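# On the Sequence Reconstruction Problem for the Single-Deletion Multiple-Substitution Channel at a Prescribed Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Levenshtein's sequence reconstruction problem, the number of reads needed to identify a codeword is governed by the largest intersection of two error balls. For one deletion and at most two substitutions, Song, Cai and Quek bounded this intersection for $q$-ary sequences at Hamming distance at least two, with an unspecified additive constant. We allow one deletion and at most $s$ substitutions, and study how the intersection depends on the Hamming distance $d$. For all $q\ge2$, $s\ge1$, $n\ge32s$ and $1\le d\le n-4s$, we find the exact maximum over pairs of length-$n$ sequences at distance $d$. We also prove that, if $n\ge2^{17}q^5s^2$, the worst-case read coverage of codes with minimum Hamming distance at least $d$ is the same for all $9\le d\le n-4s$. Nine cannot be replaced by eight when $s$ is large in terms of $q$, and $n$ is large in terms of both. For $s=2$ and $n\ge64$, our formulas supply the unspecified constant when $q\ge3$ and lower the linear term of the earlier bound when $q=2$.

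**Index Terms**—Sequence reconstruction, read coverage, deletion, substitution, reflection principle.

## I. Introduction

In the sequence reconstruction problem, a receiver obtains several distinct corrupted copies of one codeword, called *reads*, and must recover that codeword. Recovery is guaranteed exactly when the number of reads exceeds the size of every intersection of the error balls of two distinct codewords. The largest such size is the *read coverage* of the code.

Levenshtein [1], [2] introduced the problem. For substitutions he determined the worst-case read coverage as a function of the minimum Hamming distance. The corresponding question under a Levenshtein distance constraint was studied for deletions by Gabrys and Yaakobi [3] and by Pham *et al.* [4], and for insertions by Sala *et al.* [5]. Recent work on deletion balls includes [6], [7]. Cai *et al.* [8] designed reconstruction codes for a single edit and characterized the pairs of sequences whose single-deletion balls share two elements.

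Fewer results are available when error types occur together. Abu-Sini and Yaakobi [9] computed the size of the single-deletion multiple-substitution ball. For one deletion and one substitution, Song, Cai and Quek [10] found the largest intersection among $q$-ary sequences at Hamming distance at least two. Li, Sun and Ge [11], [12] obtained intersection bounds and reconstruction codes for the binary version of that channel. The work closest to ours is that of Song, Cai and Quek [13]. For one deletion, two substitutions and Hamming distance at least two, they proved the upper bound
$$(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)\tag{1}$$
and stated that it is attained up to an additive constant.

In this paper we replace (1) by exact values that depend on the Hamming distance $d$, for any number $s$ of substitutions. We assume $n\ge32s$ and $d\le n-4s$, with no condition on the alphabet size. The dependence on $d$ differs sharply from that of the substitution channel. There, for a fixed radius, raising $d$ by two saves a factor of order $n$ until the balls become disjoint. With one deletion and $n\ge2^{17}q^5s^2$, raising $d$ from nine to $n-4s$ does not save a single read in the worst case. Our formulas also show that (1), although a valid upper bound, is not tight up to a constant when $q=2$.

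We do not treat $n<32s$, and for $d>n-4s$ we prove only an upper bound. The constants $32$ and $2^{17}$ are not optimized. We start from the decomposition by deletion positions used in [10], [13]. To count, we use the classical reflection principle and the decomposition of a random walk at its first extremum [14].

Section II states the results and collects the tools. Section III treats $d\le3s+1$, and Section IV treats large distances. Section V specializes the formulas to $s=2$. Four claims from Section III are proved in Appendix A.

## II. Preliminaries

Let $q\ge2$, $s\ge1$, $\Sigma_q=\{0,\dots,q-1\}$ and $N=n-1$. Put $\delta=1$ if $q=2$ and $\delta=0$ otherwise. We write $[i,j]=\{i,\dots,j\}$ and $[n]=[1,n]$. Deleting the $j$th symbol of a sequence $x$ gives $x^{(j)}$, and we set
$$f_x(z)=\min_j d_{\rm H}(z,x^{(j)}).$$
The single-deletion $s$-substitution ball of $x\in\Sigma_q^n$ is $B(x)=\{z\in\Sigma_q^N:f_x(z)\le s\}$. Let $B(x,y)=B(x)\cap B(y)$ and
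$$I(d)=\max_{d_{\rm H}(x,y)=d}|B(x,y)|,\qquad \nu(d)=\max_{d'\ge d}I(d').$$
Thus $\nu(d)$ is the largest read coverage of a code with minimum Hamming distance at least $d$.

For a power series $F$ in $X$, let $\langle F\rangle$ be its coefficient of $X^s$. The symbol $\equiv$ means congruence modulo $X^{s+1}$. Throughout,
$$P=1+(q-1)X,\qquad Q=1-X,\qquad \ell=d-1,\qquad M=n-d.$$
Let $c_t$ be the coefficient of $Y^t$ in $(Y+(q-2)X+X/Y)^\ell$, and put
$$C=\sum_{t<0}c_t,\qquad H=2PC+qXc_0.$$
For $t\ge0$, $k\ge1$ and $T=t+2k$, define
$$R_{t,k}=\sum_{i\in\mathbb Z}X^{iT}c_{(2i+1)T}-\sum_{i\ne0}X^{iT-k}c_{t+2iT}.$$
This is a polynomial by Claim 2 below, and it vanishes if $T>\ell$. Let $\theta_0=1+Q/P$, and let $\theta_t=1$ for $t\ne0$. For $e\in\{1,2\}$, set
$$\Lambda_e=\sum_{t\in\mathbb Z}\sum_{k\ge1}R_{|t|,k}(1-\theta_tX^k)^e,$$
$$\Phi_e(d)=\Big\langle P^M\Big(\frac{MHQ}{P^2}+\frac{H(1+X)}{PQ}+2\ell QP^{\ell-1}+\frac{c_0Q\big(Q-(e-1)(q-1)X\big)}{P^2}-\frac{e\delta CQ}{P}-\Lambda_e\Big)\Big\rangle.\tag{2}$$
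Finally, let $\gamma_0=1$ and $\gamma_i=5-4\cdot1_{2\mid i}+1_{3\mid i}$ for $i\ge1$, and set
$$\Psi=2\sum_{i=0}^s\gamma_i\binom{n-1}{s-i}(q-1)^{s-i}.\tag{3}$$

**Theorem 1.** Let $q\ge2$, $s\ge1$ and $n\ge32s$.

1. If $1\le d\le3s+1$, then $I(d)=\max\{\Phi_1(d),\Phi_2(d)\}$. For $d\le2$, the maximum is $\Phi_1(d)$.
2. If $3s+2\le d\le n$, then $I(d)\le\Psi$, with equality whenever $d\le n-4s$.

Hence, for $d\le n-4s$, $\nu(d)$ is the largest of $\Psi$ and the numbers $I(d')$ with $d\le d'\le3s+1$.

**Theorem 2.** If $n\ge2^{17}q^5s^2$, then $\nu(d)=\Psi$ for all $9\le d\le n-4s$. On the other hand, for each $q$ there is an $s_0$ such that, for each $s\ge s_0$, we have $\nu(8)>\Psi$ for all sufficiently large $n$.

**Corollary 1.** Let $s=2$ and $n\ge64$, so that $\Psi=(q-1)^2(n-1)(n-2)+10(q-1)(n-1)+2$. Then
$$\begin{aligned}
I(2)&=(q^2-1)n^2-(3q^2+5q-5)n+q^2+12q-2-\delta(n-4),\\
I(3)&=\Psi+2(q-1)n-q^2-34q+18-2\delta,\\
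I(4)&=\Psi+2(4-q)n-4q-50-6\delta,
\end{aligned}$$
and $\nu(d)=\Psi$ for $5\le d\le n-8$. If also $n\ge q$, then $\nu(2)=I(2)$.

The proofs distinguish the *alternating* pairs, defined in Observation 3, from all other pairs. We optimize exactly over alternating pairs and show that no other pair does better. From now on $n\ge32s$, so $\rho:=s/N\le1/31$.

### A. Intersection of error balls for the substitution channel

Let $V_t=\sum_{i\le t}\binom Ni(q-1)^i$ and $V=V_s$. Let $\xi_r$ be the intersection size of two Hamming balls of radius $s$ in $\Sigma_q^N$ whose centers are at distance $r$. For symbols $a\ne b$, let
$$H_r=\sum_{z\in\Sigma_q^r}X^{\max\{d_{\rm H}(z,a^r),\,d_{\rm H}(z,b^r)\}}.$$
Then $\xi_r=\langle H_rP^{N-r}/Q\rangle$.

The polynomial $c_t$ is the sum of $X^{d_{\rm H}(z,a^\ell)}$ over those $z\in\Sigma_q^\ell$ with $d_{\rm H}(z,b^\ell)-d_{\rm H}(z,a^\ell)=t$. Appending a coordinate multiplies the contribution of $z$ to $H_\ell$ by $P$ if $t\ne0$, and by $qX$ if $t=0$. Therefore
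$$H_d=H=PH_\ell-Qc_0.\tag{4}$$

**Lemma 1.** The numbers $\xi_r$ are nonincreasing and vanish for $r>2s$. For $r\ge1$ and $i=\lceil r/2\rceil$,
$$\xi_r\le\binom{2i}{i}\min\{\rho^iV,\ (q-1)^iV_{s-i}\}.$$

*Proof.* Monotonicity follows from (4), and vanishing from the triangle inequality. So assume $r=2i-1$. A sequence in both balls differs from one of the centers in at least $i$ of the $r$ coordinates where the centers differ. There are $2\binom{2i-1}{i}=\binom{2i}{i}$ choices of a center and $i$ such coordinates. Each choice accounts for at most a fraction $\rho^i$ of the ball, and for at most $(q-1)^iV_{s-i}$ sequences. ∎

Call a series $F$ *positive* if the coefficients of $X^0,\dots,X^s$ in $P^{2s}F$ are nonnegative. Positivity is preserved by addition, and by multiplication by a series with nonnegative coefficients. Put $\chi=1/(20(q-1))$.

**Lemma 2.** Let $F$ be positive, let $L\ge24s$, and let $F_0$ be a polynomial with nonnegative coefficients. Then
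$$0\le\langle F_0P^LF\rangle\le F_0(\chi)\langle P^LF\rangle.$$
In particular, $\langle QP^LF\rangle\ge(1-\chi)\langle P^LF\rangle\ge0$.

*Proof.* For $1\le i\le s$, the ratio of the coefficients of $X^{i-1}$ and $X^i$ in $P^{L-2s}$ is $i/((q-1)(L-2s-i+1))\le\chi$. The resulting inequalities between consecutive coefficients are preserved under multiplication by $P^{2s}F$. ∎

### B. Some observations and further auxiliary results

*Observation 1.* Fix $x,y\in\Sigma_q^n$, and let $S=\{i:x_i\ne y_i\}$ and $d=|S|$. For $z\in\Sigma_q^N$, write $W_j=d_{\rm H}(z,x^{(j)})$ and $W'_j=d_{\rm H}(z,y^{(j)})$. As in [13],
$$B(x,y)=\bigcup_{j,j'\in[n]}E^j_{j'},\qquad E^j_{j'}=\{z:W_j\le s,\ W'_{j'}\le s\}.$$
We have $|E^j_j|=\xi_{d-1}$ for $j\in S$ and $|E^j_j|=\xi_d$ for $j\notin S$. Moreover,
$$W_{j+1}-W_j=1_{z_j=x_{j+1}}-1_{z_j=x_j},\tag{5}$$
and likewise for $W'$ and $y$. If the interval with endpoints $j,j'$ avoids $S$, then $W-W'$ is constant on it, so $E^j_{j'}\subseteq E^j_j\cup E^{j'}_{j'}$. A special case of this inclusion is [13, Lemma 4].

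*Observation 2.* To *reflect* $z$ along $x$ between $i$ and $j$, exchange the symbols $x_t$ and $x_{t+1}$ in coordinate $t$, for every $\min\{i,j\}\le t<\max\{i,j\}$. This is an involution. It negates the increments (5) between $i$ and $j$, and the new value of $W_i$ is the old value of $W_j$.

*Observation 3.* Call $(x,y)$ *alternating* if
$$x=u\,\mathbf a\,v,\qquad y=u\,\mathbf b\,v,$$
where $\mathbf a=abab\cdots$ and $\mathbf b=baba\cdots$ have length $d$ and $a\ne b$. For $d\ge2$ these are the Type-B-confusable pairs of [8]. Every pair with $d=1$ is alternating. For any pair, if $i=\min S$ and $i'=\max S$ satisfy $x^{(i)}=y^{(i')}$ and $x^{(i')}=y^{(i)}$, then the pair is alternating. Indeed, $x_{t+1}=y_t$ and $y_{t+1}=x_t$ for $i\le t<i'$.

For an alternating pair, let $m,m'$ be the lengths of the *flanks* $u,v$. Let $\alpha,\beta$ be the length-$\ell$ prefixes of $\mathbf a,\mathbf b$. For $0\le p\le\ell$,
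$$\mathbf a^{(p+1)}=\alpha_{[1,p]}\beta_{[p+1,\ell]},\qquad \mathbf b^{(p+1)}=\beta_{[1,p]}\alpha_{[p+1,\ell]}.\tag{6}$$
So $w=u\beta v$ and $w'=u\alpha v$ are common subsequences of $x$ and $y$, at distance $\ell$ from each other.

A flank is *reduced* if it has no two equal adjacent symbols and, when $q\ge3$, its symbol next to the alternating block (if any) is neither $a$ nor $b$. An alternating pair is reduced if both flanks are.

**Lemma 3.** If $(x,y)$ is not alternating, then
$$\Big|B(x,y)\setminus\bigcup_jE^j_j\Big|\le V+\Delta_d,\qquad\text{where }\Delta_d=\xi_1+2\sum_{r=1}^{d-1}(r+1)\xi_r<0.85\,V.$$

*Proof.* For each $z$ in this set, choose $(j,j')$ with $z\in E^j_{j'}$ and $|j-j'|$ minimal. Suppose $j<j'$; the other order is symmetric. By Observation 1, $[j,j']$ meets $S$. Let $i\le i'$ be the first and last elements of $S\cap[j,j']$.

By minimality, $W_t>s$ for $j<t\le j'$, and $W'_t>s$ for $j\le t<j'$. Hence $W_j=W'_{j'}=s$, and both $k=W_i-s$ and $k'=W'_{i'}-s$ are nonnegative.

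Reflect $z$ along $x$ between $j$ and $i$, and along $y$ between $i'$ and $j'$. Call the result $z^*$. The two reflections affect disjoint sets of coordinates, and $x^{(i)}$ and $y^{(i')}$ agree on both sets. Therefore
$$d_{\rm H}(z^*,x^{(i)})=s-k',\qquad d_{\rm H}(z^*,y^{(i')})=s-k,$$
so $z^*\in E^i_{i'}$.

For fixed $i,i'$, the sequence $z^*$ determines $k$ and $k'$. It then determines $j$ as the largest $t\le i$ with $W_t(z^*)-W_i(z^*)=k$, and it determines $j'$ in the same way. So $z\mapsto z^*$ is injective, and the set has size at most
$$\sum_{i,i'\in S,\ i\le i'}\big(|E^i_{i'}|+|E^{i'}_i|\big).$$

For $0\le r\le d-1$, exactly $r+1$ pairs $i\le i'$ have $|S\setminus[i,i']|=r$. For these pairs, both sets have size at most $\xi_r$. For $r=0$, one of the two has size at most $\xi_1$, by Observation 3. Finally, Lemma 1 gives
$$\Delta_d/V\le2\rho+2\sum_{i\ge1}(4i+1)\binom{2i}{i}\rho^i<0.85.\qquad∎$$

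We use probabilistic language for generating functions. Given a reference sequence $w_0\in\Sigma_q^L$, assign to $z\in\Sigma_q^L$ the "probability" $X^{d_{\rm H}(z,w_0)}/P^L$. The coordinates are then independent. The coefficient of $X^i$ in $P^L\Pr(\mathcal A)$ counts the members of $\mathcal A$ at distance $i$ from $w_0$.

Let $Z_t$ be the walk started at $0$ whose independent steps are $+1,0,-1$ with probabilities $X/P$, $(q-2)X/P$, $1/P$. Take $x^{(i)}$ as the reference. By (5), as $j$ moves away from $i$ in either direction, $W_i-W_j$ makes one step of this walk at each run boundary of $x$.

Let $\tau_k$ be the first time the walk reaches $k\ge1$, and define
$$g_r=\max_{0\le t\le r}Z_t,\qquad \pi_r=\Pr(g_r=0),\qquad \varepsilon_r=\pi_r-Q,$$
$$G_r=\mathbb E X^{-g_r},\qquad \Gamma_r=1+X+\frac{rQ^2}{P}.$$
If a sequence $x$ of length $L+1$ has $r+1$ runs, then
$$\sum_zX^{f_x(z)}=P^LG_r.\tag{7}$$
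This recovers the fact [9] that the ball size depends only on the length and the number of runs.

**Lemma 4.**

1. $\sum_t\Pr(\tau_k=t)=X^k$, and $X^{\lceil(t+k)/2\rceil}$ divides $\Pr(\tau_k=t)$. Hence $\Pr(g_r\ge k)\equiv X^k$ for $r\ge2s-1$.
2. Both $\varepsilon_r$ and $\varepsilon_{r+1}-(q-1)X\varepsilon_r/P$ are positive.
3. $G_r=\Gamma_r-\frac QP\sum_{i\ge r}\varepsilon_i$. Hence $G_r\equiv\Gamma_r$ for $r\ge2s-1$.
4. Let $g,h$ be independent and distributed as $g_r,g_{r'}$. Then $\mathbb EX^{-\max\{g,h\}}=G_{r+r'}$, $\mathbb E[X^{-g};g=h]=\pi_{r+r'}$, and
$$J(r,r'):=\mathbb E[X^{-g};h\le g]=\pi_{r+r'}+\frac1P\sum_{j=0}^{r-1}\pi_j\pi_{r+r'-1-j}.$$

*Proof.* 1) Conditioning on the first step shows that $F=\sum_t\Pr(\tau_1=t)$ satisfies $PF=X+(q-2)XF+F^2$, that is, $(F-1)(F-X)=0$. Since $F$ has no constant term, $F=X$. Reaching $k$ consists of $k$ successive passages of height one, which gives $X^k$. A path that reaches $k$ at time $t$ has at least $(t+k)/2$ steps other than $-1$.

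2) We have $\varepsilon_r=\sum_{t>r}\Pr(\tau_1=t)$, and only $t<2s$ matters modulo $X^{s+1}$. So $\varepsilon_r$ is positive. Also,
$$\varepsilon_r=\mathbb E[X^{1-Z_r};g_r=0],\qquad \varepsilon_r-\varepsilon_{r+1}=\frac XP\Pr(g_r=0,Z_r=0).$$
The second series therefore equals $P^{-1}\mathbb E[X^{1-Z_r};g_r=0,Z_r<0]$. This is positive for $r<2s$, and it is $\equiv0$ for $r\ge2s$.

3) The variable $g_{r+1}$ is distributed as $\max\{0,g_r+\text{an independent step}\}$. Thus $G_{r+1}-G_r=Q\pi_r/P$ and $\mathbb Eg_{r+1}-\mathbb Eg_r=\varepsilon_r/P$. By 1), the second relation gives $\sum_{i\ge0}\varepsilon_i/P=\sum_{k\ge1}X^k=X/Q$. Summing the first relation gives the formula.

4) Take $x$ with $r+r'+1$ runs of length one, and use $x^{(r+1)}$ as the reference. The maxima of the left and right walks are $g$ and $h$, so (7) gives the first identity.

The series $P^{r+r'}J(r,r')$ is the sum of $X^{f_x(z)}$ over those $z$ for which the first minimum of $W$ occurs at a position at most $r+1$. Split the sum according to that position, and change the reference to the corresponding deletion. After division by $P^{r+r'}$, position $1$ contributes $\pi_{r+r'}$. Position $j+2$ contributes $(\pi_j/P)\pi_{r+r'-1-j}$, because the left walk must stay negative and the right walk nonpositive. This proves the formula for $J$.

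Since $G_{r+r'}=J(r+r',0)$, that formula yields $J(r,r')+J(r',r)=G_{r+r'}+\pi_{r+r'}$. The remaining identity follows. ∎

## III. Intersection of Error Balls of Sequences with Hamming Distance $d\le3s+1$

If $d\le3s+1$, then $M\ge28s$. This section uses only $n\ge32s$ and $M\ge28s$. Part 1) of Theorem 1 follows from Lemmas 5 and 6.

### A. For the case that the pair is alternating

**Lemma 5.** The maximum of $|B(x,y)|$ over alternating pairs at distance $d$ is $\max\{\Phi_1(d),\Phi_2(d)\}$, and it is $\Phi_1(d)$ if $d\le2$. A reduced pair gives $\Phi_1(d)$ if $m=0$, and $\Phi_2(d)$ if $m,m'\ge2s$.

Write $z=z'\zeta z''$, with parts of lengths $m,\ell,m'$. For a symbol $\sigma$, define the *gains*
$$g^\sigma=d_{\rm H}(z',u)-f_{u\sigma}(z'),\qquad h^\sigma=d_{\rm H}(z'',v)-f_{\sigma v}(z'').$$
They are nonnegative, and $|g^a-g^b|\le1$ and $|h^a-h^b|\le1$. Probabilities for $z'$ and $z''$ are taken with references $u$ and $v$.

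Put $A=d_{\rm H}(\zeta,\alpha)$, $A'=d_{\rm H}(\zeta,\beta)$ and $D=d_{\rm H}(z',u)+d_{\rm H}(z'',v)$. Let $a^*,b^*$ be the last symbols of $\mathbf a,\mathbf b$. According to where the deletion falls,
$$\begin{aligned}
f_x(z)&=D+\min\{A'-g^a,\ f_{\mathbf a}(\zeta),\ A-h^{a^*}\},\\
f_y(z)&=D+\min\{A-g^b,\ f_{\mathbf b}(\zeta),\ A'-h^{b^*}\}.
\end{aligned}\tag{8}$$
To each $\zeta$ associate
$$t=A'-A,\qquad \lambda=\min\{A,A'\},\qquad \mu=\lambda-\min\{f_{\mathbf a}(\zeta),f_{\mathbf b}(\zeta)\}.$$
Let $\hat g=\max\{g^a,g^b\}$ and $\hat h=\max\{h^a,h^b\}$. Define $(g_\zeta,h_\zeta)$ to be $(g^b,h^{a^*})$ if $t>0$, $(g^a,h^{b^*})$ if $t<0$, and $(\hat g,\hat h)$ if $t=0$. Then (8) gives
$$\min\{f_x(z),f_y(z)\}=D+\lambda-\max\{g_\zeta,h_\zeta,\mu\}.\tag{9}$$

The following claims are proved in Appendix A.

**Claim 1.** For given $m,m'$, some reduced pair maximizes $|B(x,y)|$ among alternating pairs.

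**Claim 2.** $R_{|t|,k}$ is the sum of $X^{\lambda-k}$ over all $\zeta$ with $A'-A=t$ and $\mu\ge k$.

**Claim 3.** Consider a reduced pair with $m\le m'$. If $m=0$, then $|B(x,y)|=\Phi_1(d)$. If $m\ge1$, then $|B(x,y)|=\Phi_2(d)-\langle P^M\Xi\rangle$, where
$$\Xi=\sum_\zeta\sum_{k=1}^{\mu}X^{\lambda-k}\eta_{\zeta,k}(1-\theta_tX^k)-\frac{(1-\delta)Qc_0\varepsilon_{m-1}}{P^2}$$
and $\eta_{\zeta,k}=\Pr(g_\zeta<k)-1+\theta_tX^k$. If $m\ge2s$, then $\Xi\equiv0$.

**Claim 4.** In the setting of Claim 3, let $m\ge1$. If $d\ge3$, then $\langle P^M\Xi\rangle\ge0$. If $d\le2$, then $\Phi_2(d)-\langle P^M\Xi\rangle\le\Phi_1(d)$.

*Proof of Lemma 5.* By Claim 1 and reversal, it suffices to consider reduced pairs with $m\le m'$. Claim 3 shows that both values are attained. Claim 4 shows that no choice of $m$ gives more, and that $m=0$ is optimal when $d\le2$. ∎

### B. For the case that the pair is not alternating

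**Lemma 6.** If $(x,y)$ is not alternating, then $|B(x,y)|<\Phi_1(d)$.

*Proof.* Here $d\ge2$. Put
$$\kappa=\langle HQP^{M-2}\rangle,\qquad \omega=\Big\langle\frac{HP^{M-2}\big((q+2)X+(q-2)X^2\big)}{Q}\Big\rangle.$$
Since $\xi_d=\langle HP^{M-1}/Q\rangle$, Lemma 2 gives $\kappa\ge0$ and $0\le\omega\le\xi_d/5$.

Let $\mathcal J$ be a maximal interval of $[n]\setminus S$, and suppose $x$ has $r+1$ runs on it. For $j\in\mathcal J$, the sequences $x^{(j)},y^{(j)}$ differ in the same $d$ coordinates. They vary with $j$ only in $|\mathcal J|-1$ other coordinates. By (7) and parts 2) and 3) of Lemma 4,
$$\Big|\bigcup_{j\in\mathcal J}E^j_j\Big|=\Big\langle\frac{HP^{M-1}G_r}{Q}\Big\rangle\le\Big\langle\frac{HP^{M-1}\Gamma_r}{Q}\Big\rangle=(r+1)\kappa+\omega,\tag{10}$$
with equality if $r\ge2s-1$. There are at most $d+1$ such intervals, of total length $M$. With Lemma 3, we obtain
$$|B(x,y)|\le M\kappa+(d+1)\omega+d\xi_{d-1}+V+\Delta_d.\tag{11}$$

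Now consider instead a reduced alternating pair with $m=0$, whose intersection has size $\Phi_1(d)$. This intersection contains $\mathcal D=\bigcup_{j>d}E^j_j$, which has size $M\kappa+\omega$ by (10). It also contains the union $\mathcal U$ of the radius-$s$ Hamming balls around $w$ and $w'$, which has size $2V-\xi_{d-1}$.

Let $z\in\mathcal D\cap\mathcal U$ and $k=\max\{W_{d+1},W'_{d+1}\}-s$. The sequences $x^{(d+1)},y^{(d+1)},w,w'$ agree outside the first $d$ coordinates, so $k\le d$. If $k\le0$, then $z\in E^{d+1}_{d+1}$.

If $k\ge1$, take the least $j>d$ with $z\in E^j_j$, and reflect $z$ along $x$ between $d+1$ and $j$. Both $W_{d+1}$ and $W'_{d+1}$ decrease by $k$, so the image lies in $E^{d+1}_{d+1}$. For fixed $k$ this map is injective, since $j$ is the first index $t>d$ at which the image satisfies $W_t-W_{d+1}=k$. Hence $|\mathcal D\cap\mathcal U|\le(d+1)\xi_d$, and
$$\Phi_1(d)\ge M\kappa+\omega+2V-\xi_{d-1}-(d+1)\xi_d.\tag{12}$$

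By (11) and (12), it remains to show
$$\Delta_d+(d+1)\xi_{d-1}+(1.2d+1)\xi_d<V.$$
We divide the left side by $V$ and apply Lemma 1 with $\rho\le1/31$.

- For $d=2$, the quotient is at most $22.8\rho<1$.
- For $d=3$, it is at most $30\rho+27.6\rho^2\le957.6/961<1$.
- For $d\ge4$, put $i=\lfloor d/2\rfloor\ge2$. The quotient is at most $0.85+(4.4i+4.2)\binom{2i}{i}\rho^i<0.94$. ∎

## IV. Intersection of Error Balls of Sequences with Large Hamming Distance

For an alternating pair, let $K$ be the union of the sets $E^j_{j'}$ with $j\le j'$ and $[j,j']\cap S\ne\emptyset$. Define $K'$ in the same way with $j'\le j$. By Observation 1,
$$B(x,y)=K\cup K'\cup\bigcup_{j\notin S}E^j_j.\tag{13}$$

**Lemma 7.** The following hold for every alternating pair with $d\ge2$.

1. $|K|,|K'|\le\Psi/2$, with equality if the pair is reduced and $m,m',\ell\ge2s$.
2. If $\ell>3s$, then $K\cap K'=\emptyset$. Otherwise, $|K\cap K'|\ge V_{s-\lceil\ell/3\rceil}$.

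*Proof.* 1) By symmetry we treat only $K$. It contains the radius-$s$ Hamming ball around $w=x^{(m+1)}=y^{(m+d)}$. Fix $k\ge1$. We count the $z\in K$ with $d_{\rm H}(z,w)=s+k$, using $w$ as the reference.

Walks 1 and 2 are $W_{m+1}-W_j$, with $j$ moving from $m+1$ down to $1$ and up to $m+d$, respectively. Walks 3 and 4 are $W'_{m+d}-W'_{j'}$, with $j'$ moving from $m+d$ down to $m+1$ and up to $n$, respectively. Steps are counted only at run boundaries. Walks 1 and 4 read the flanks, while walks 2 and 3 read the $\ell$ middle coordinates from opposite ends.

Say that a walk *succeeds* if it reaches $k$. Then $z\in K$ exactly when one of the following holds:

- both walks in one of the pairs $\{1,4\}$, $\{1,3\}$, $\{2,4\}$ succeed;
- walks 2 and 3 succeed using at most $\ell$ steps in total.

In each case the two passages use disjoint coordinates. If one took at least $2s$ steps, then $z$ would differ from $w$ in at least $(2s+k)/2+k>s+k$ coordinates. We may therefore stop every walk after $L=2s-1$ steps.

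Let $\varphi_i$ be the probability that the stopped walk $i$ succeeds, and let $\psi$ be the probability of the second alternative. The required count is the coefficient of $X^{s+k}$ in
$$P^N\big(\varphi_1\varphi_4+\varphi_1(1-\varphi_4)\varphi_3+(1-\varphi_1)\varphi_4\varphi_2+(1-\varphi_1)(1-\varphi_4)\psi\big).$$

Put $\varphi=\Pr(g_L\ge k)$. Note that $\psi$ is the sum of $\Pr(\tau_k=t)\Pr(\tau_k=t')$ over $t,t'\le L$ with $t+t'\le\ell$. Coefficientwise,
$$0\le P^L\varphi_i\le P^L\varphi\le P^L,\qquad P^{2L}\psi\le P^{2L}\varphi^2.$$
Since $N\ge4L$, replacing $\varphi_2,\varphi_3,\psi$ by $\varphi,\varphi,\varphi^2$ decreases no coefficient. The expression becomes
$$P^N\big(\varphi+(1-\varphi)\varphi_1\big)\big(\varphi+(1-\varphi)\varphi_4\big),$$
which is coefficientwise at most $P^N(2\varphi-\varphi^2)^2$. By Lemma 4, $\varphi\equiv X^k$ and $X^k$ divides $\varphi$. So the count is at most $\langle P^NX^k(2-X^k)^2\rangle$. Summing over $k$,
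$$|K|\le\Big\langle P^N\Big(\frac1Q+\sum_{k\ge1}(4X^k-4X^{2k}+X^{3k})\Big)\Big\rangle=\frac\Psi2.$$

If the pair is reduced and $m,m',\ell\ge2s$, then every $\varphi_i$ equals $\varphi$. The terms of $\varphi^2-\psi$ then have $t+t'>2s$ and are divisible by $X^{s+k+1}$. Equality follows.

2) Let $z\in K\cap K'$, and restrict all sequences to the middle coordinates. By (6), $z$ is within distance $s$ of four sequences
$$\mathbf a^{(p+1)},\quad \mathbf b^{(p'+1)},\quad \mathbf a^{(r+1)},\quad \mathbf b^{(r'+1)},\qquad\text{with }p\le p',\ r'\le r.$$
The first two agree exactly on $[p+1,p']$, where they equal $\beta$. The last two agree exactly on $[r'+1,r]$, where they equal $\alpha$.

If $r\ge p'$ or $r'\le p$, one of the last two equals $\alpha$ on $[p+1,p']$. Otherwise $[r'+1,r]\subseteq[p+1,p']$, and the first equals $\beta$ on $[r'+1,r]$. In either case, some three of the sequences have no coordinate in which all three agree. In each middle coordinate, $z$ differs from one of these three, so $\ell\le3s$.

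Conversely, let $\ell\le3s$. Choose $\zeta=\alpha_{[1,p]}\beta_{[p+1,p']}\alpha_{[p'+1,\ell]}$ with each of the three blocks of length at most $\lceil\ell/3\rceil$. Then $u\zeta v$ is within distance $\lceil\ell/3\rceil$ of each of $x^{(m+1+p)}$, $y^{(m+1+p')}$ and $w'=x^{(m+d)}=y^{(m+1)}$. The Hamming ball of radius $s-\lceil\ell/3\rceil$ around $u\zeta v$ therefore lies in $K\cap K'$. ∎

### A. Intersection of error balls of sequences with Hamming distance $d\ge3s+2$

Here every $E^j_j$ is empty. For a pair that is not alternating, Lemma 3 gives $|B(x,y)|<2V$, and $2V\le\Psi$ because every $\gamma_i\ge1$.

For an alternating pair, (13) and Lemma 7 give $|B(x,y)|=|K|+|K'|\le\Psi$. If $d\le n-4s$, a reduced pair with $m,m'\ge2s$ exists and attains $\Psi$. This completes the proof of Theorem 1. ∎

### B. Intersection of error balls of sequences with Hamming distance $d\ge9$

We now prove Theorem 2. Assume $n\ge2^{17}q^5s^2$. Since $I(n-4s)=\Psi$, the first assertion follows from Theorem 1 once we show $I(d)\le\Psi$ for $9\le d\le3s+1$. By Lemmas 5 and 6, we may take the pair to be alternating.

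Put $r=\lceil(d-1)/3\rceil$, $i=\lceil d/2\rceil$ and $j=i-r$. By (13) and Lemma 7,
$$|B(x,y)|\le\Psi-V_{s-r}+n\xi_d.\tag{14}$$
For $d=9,\dots,14$, the pairs $(r,j)$ are $(3,2),(3,2),(4,2),(4,2),(4,3),(5,2)$. Adding $6$ to $d$ adds $(2,1)$ to $(r,j)$. Thus $j\ge2$ and $r\le5j/2$ for all $d\ge9$.

For $t\le s$ we have $V_{t-1}\le2\rho V_t/(q-1)$. Lemma 1 now gives
$$n\xi_d\le n\,4^iq^r(2\rho)^jV_{s-r}\le n\,(2^8q^{5/2}\rho)^jV_{s-r}\le V_{s-r}.$$
The last step uses $j\ge2$ and $n(2^8q^{5/2}\rho)^2\le2^{17}q^5s^2/n\le1$. Hence $I(d)\le\Psi$.

For the second assertion, take $d=8$. By (2) and (3),
$$\Phi_2(8)-\Psi=\big\langle P^M(MHQ/P^2+\Theta)\big\rangle,$$
where the series $\Theta$ depends only on $q$, and $H=H_8=70X^4+O(X^5)$.

Take $s=2$ and $n$ large. A reduced pair with $m,m'\ge4$ has intersection size $\Phi_2(8)$ by Lemma 5, and also $\Psi$ by Section IV-A. So the coefficient of $X^2$ in $P^M\Theta$ vanishes for all large $M$. This forces $\Theta=\Theta_3X^3+O(X^4)$ for some constant $\Theta_3$ depending only on $q$. For fixed $s\ge4$, it follows that
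$$\Phi_2(8)-\Psi=\Big(\frac{70(s-3)}{q-1}+\Theta_3\Big)\frac{((q-1)n)^{s-3}}{(s-3)!}+O_{q,s}(n^{s-4}).$$
The leading coefficient is positive once $s$ is large in terms of $q$. Since $\nu(8)\ge\Phi_2(8)$, Theorem 2 follows. ∎

## V. The Single-Deletion Two-Substitution Channel

*Proof of Corollary 1.* Let $s=2$. Table 1 lists the ingredients of (2) modulo $X^3$. In each row, the series multiplying $P^M$ in (2) is $\equiv2+\phi_1X+\phi_2X^2$.

| $d$ | $e$ | $c_0$ | $C$ | nonzero $R_{t,k}$ | $\phi_1$ | $\phi_2$ |
|---|---|---|---|---|---|---|
| 2 | 1 | $(q-2)X$ | $X$ | none | $2M+q-2-\delta$ | $q(q-4)M-q^2+2q+4+2\delta$ |
| 3 | 2 | $2X+(q-2)^2X^2$ | $(2q-3)X^2$ | $R_{0,1}=2$ | $4q+2$ | $6(q-1)M+q^2-12q-4-2\delta$ |
| 4 | 2 | $6(q-2)X^2$ | $3X^2$ | $R_{0,1}=6(q-2)X$, $R_{1,1}=2$ | $6q+2$ | $6M+6q^2+6q-40-6\delta$ |

*Table 1. Evaluation of (2) for $s=2$.*

The same data give
$$\Phi_2(3)-\Phi_1(3)=4(q-1)M-4q-6-\delta>0,$$
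$$\Phi_2(4)-\Phi_1(4)=4(q-1)M+12q-28-3\delta>0.$$
By Theorem 1, each row therefore gives
$$I(d)=(q-1)^2M(M-1)+(q-1)M\phi_1+\phi_2,$$
and substituting $M=n-d$ yields the three formulas.

For $5\le d\le7$ we have $\xi_d=0$, so (14) and Lemmas 5 and 6 give $I(d)\le\Psi$. With part 2) of Theorem 1, this proves $\nu(d)=\Psi$ for $5\le d\le n-8$.

Finally, if $n\ge q$, then $I(2)-\Psi\ge qn(n-23)>2qn$, while $I(3)-\Psi$ and $I(4)-\Psi$ are less than $2qn$. Hence $\nu(2)=I(2)$. ∎

*Remark 1.* For $q\ge3$, the constant in (1) is $q^2+12q-2$. For $q=2$ and $n\ge64$, the maximum is $3n^2-18n+30$, whereas (1) reads $3n^2-17n+O(1)$. The difference comes from part 2.2) of Claim 8 in [13]. That count fails when the transposed pair $ab$ is preceded by $b$, because a linear number of further sequences then lie in the overlap. Over the binary alphabet this case cannot be avoided in the construction given there.

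*Remark 2.* For $q=2$ and $s=1$, our formulas give $I(2)=4n-9$, $I(1)=3n-5$ and $\Psi=2n+8$. These agree with the read numbers $4n-8$, $3n-4$ and $2n+9$ in [11].

## Appendix A. Proof of Claims 1–4

Suppose $m\ge1$. Let $g$ be the gain inside $u$, that is,
$$g=d_{\rm H}(z_{[m-1]},u_{[m-1]})-f_u(z_{[m-1]}).$$
If $u$ has $r+1$ runs, then $g$ is distributed as $g_r$. It is independent of $z_m$, and
$$g^\sigma=\max\{0,\ g+1_{z_m=\sigma}-1_{z_m=u_m}\}.\tag{15}$$
The right flank has a symmetric description.

### A. Proof of Claim 1

We treat the left flank, assuming $m\ge1$. Fix $\zeta$ and $z''$. By (8), membership in $B(x,y)$ depends on $z'$ only through $d_{\rm H}(z',u)$, $g^a$ and $g^b$. Increasing either gain preserves membership.

Each coefficient of $P^{m-1}\Pr(g_r\ge k)$ is nondecreasing in $r\le m-1$. By (15), replacing $u$ by a sequence with $m$ runs and the same last symbol therefore cannot decrease $|B(x,y)|$.

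Suppose now that $q\ge3$, that $u$ has $m$ runs, and that $u_m\in\{a,b\}$, say $u_m=b$. Replace $u$ by a reduced flank. Before and after the replacement, $g^a$ is distributed as $g_m$, and
$$\Pr(g^a=k+1,\ g^b=k)=\frac XP\Pr(g_{m-1}=k).$$
The probability that $(g^a,g^b)=(k,k+1)$ changes by
$$\frac XP\Pr(g_{m-1}=k)-\frac1P\Pr(g_{m-1}=k+1)=\Pr(g_m>k)-\Pr(g_{m-1}>k)=\Pr(\tau_{k+1}=m).$$
After multiplication by $P^m$, this has nonnegative coefficients. Since $|g^a-g^b|\le1$, the only effect at each distance from $u$ is to move some sequences from gains $(k,k)$ to gains $(k,k+1)$. So $|B(x,y)|$ does not decrease. ∎

### B. Proof of Claim 2

By symmetry, assume $t\ge0$. The walk
$$\tilde Z_p=\sum_{i\le p}(1_{\zeta_i=\alpha_i}-1_{\zeta_i=\beta_i}),\qquad 0\le p\le\ell,$$
goes from $0$ to $t$. By (6), the distances from $\zeta$ to $\mathbf a^{(p+1)}$ and $\mathbf b^{(p+1)}$ are $A+t-\tilde Z_p$ and $A+\tilde Z_p$. Thus $\mu\ge k$ exactly when the walk hits $-k$ or $t+k$.

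Give the steps $\pm1$ weight $X^{1/2}$ each, and give the zero step weight $(q-2)X$. This corresponds to giving $\zeta$ weight $X^{A+t/2}$. The walks with displacement $j$ have total weight $\tilde c_j=X^{j/2}c_j$.

The step weights are symmetric, and the two barriers are $T=t+2k$ apart. By repeated reflection [14], the walks from $0$ to $t$ that avoid both barriers have total weight
$$\sum_{i\in\mathbb Z}\big(\tilde c_{t+2iT}-\tilde c_{(2i+1)T}\big).$$
Subtracting this from $\tilde c_t$ and multiplying by $X^{-T/2}$ gives $R_{t,k}$. ∎

### C. Proof of Claim 3

Let $e$ be the number of nonempty flanks. Note that $m'\ge M/2\ge2s$. With $U=\sum_zX^{\min\{f_x(z),f_y(z)\}}$, inclusion–exclusion gives
$$|B(x,y)|=\Big\langle\frac1Q\Big(\sum_zX^{f_x(z)}+\sum_zX^{f_y(z)}-U\Big)\Big\rangle.\tag{16}$$
Together, $x$ and $y$ contain exactly $e\delta$ pairs of equal adjacent symbols. By (7) and Lemma 4, the two sums in (16) add up to $\equiv P^N(2\Gamma_N-e\delta Q^2/P)$.

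For any nonnegative integer $i$, we have $X^{-i}=1+Q\sum_{k=1}^iX^{-k}$. Applying this to (9),
$$\frac U{P^M}=\sum_\zeta X^\lambda\,\mathbb EX^{-\max\{g_\zeta,h_\zeta\}}+Q\sum_\zeta\sum_{k=1}^\mu X^{\lambda-k}\Pr(g_\zeta<k)\Pr(h_\zeta<k).\tag{17}$$

*Distribution of the gains.* Let $m\ge1$, and assume without loss of generality that $u_m\ne a$. By (15), $g^a$ and $g^b$ are distributed as $g_m$ and $g_{m-\delta}$. Also, $\hat g=g^b+1_{z_m=a}$, and $g^b=g$ when $z_m=a$. Hence
$$\Pr(\hat g<k)=\Pr(g_{m-\delta}<k)-\frac XP\Pr(g_{m-1}=k-1).\tag{18}$$
By Lemma 4, a reduced flank of length at least $2s$ thus satisfies
$$\Pr(g_\zeta<k)\equiv1-\theta_tX^k.\tag{19}$$
The same formulas hold on the right.

By (19) and Claim 2, the second sum in (17), including its factor $Q$, is $\equiv Q\Lambda_1$ if $m=0$. If $m\ge1$, it is congruent to $Q\Lambda_2$ plus $Q$ times the double sum in $\Xi$. Relation (19) and Lemma 4 also show that $\Xi\equiv0$ for $m\ge2s$.

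*Terms with $t\ne0$ in the first sum of (17).* The sum of $X^\lambda$ over $t>0$ is $C^+=P^\ell-c_0-C$, and so is the sum over $t<0$. By part 4) of Lemma 4, the expectations in these two cases are $G_r$ and $G_{r'}$, where $r,r'\ge M-2$ and $r+r'=2M-e\delta$. These terms contribute
$$\equiv C^+(2\Gamma_M-e\delta Q^2/P).$$

*Terms with $t=0$.* These contribute $c_0\hat G$, where
$$\hat G=\mathbb EX^{-\max\{\hat g,\hat h\}}=1+Q\sum_{k\ge1}X^{-k}\big(1-\Pr(\hat g<k)\Pr(\hat h<k)\big).$$
For $m=0$, the right-flank version of (18) gives $\hat G=G_{M-\delta}+(Q/P)G_{M-1}$. For $m\ge1$, (18) and Lemma 4 give
$$\hat G=G_{M-2\delta}+\frac QP\big(J(m-1,m'-\delta)+J(m'-1,m-\delta)\big)-\frac{XQ}{P^2}\pi_{M-2}.$$
By the formula for $J$, the sum of the two $J$-terms is $G_{M-2}+\pi_{M-2}$ if $\delta=1$. If $\delta=0$, it is
$$G_{M-1}+\pi_{M-1}-\pi_{m-1}\pi_{m'-1}/P.$$

Now use $G_r\equiv\Gamma_r$ and $\pi_r\equiv Q$ for $r\ge2s-1$. In all cases,
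$$\hat G\equiv\theta_0\Gamma_M-\frac{e\delta Q^2}{P}-\frac{Q^2}{P^2}\big(Q-(e-1)(q-1)X+\varepsilon\big),$$
where $\varepsilon=(1-\delta)\varepsilon_{m-1}$ for $m\ge1$, and $\varepsilon=0$ for $m=0$.

Substitute these expressions into (16), using
$$\Gamma_N=\Gamma_M+\frac{\ell Q^2}{P},\qquad 2P^\ell-2C^+-\theta_0c_0=\frac HP.$$
The result is (2) for $m=0$, and (2) minus $\langle P^M\Xi\rangle$ for $m\ge1$. ∎

### D. Proof of Claim 4

First let $d\le2$. Then $\mu=0$ for every $\zeta$, so $\Lambda_1=\Lambda_2=0$, and
$$\Phi_1(d)-\Phi_2(d)+\langle P^M\Xi\rangle=\Big\langle QP^{M-2}\Big(c_0\big((q-1)X-(1-\delta)\varepsilon_{m-1}\big)+\delta CP\Big)\Big\rangle.$$
The series $X-\varepsilon_{m-1}=\sum_{t<m}\Pr(\tau_1=t)$ is positive. So the right side is nonnegative by Lemma 2.

Now let $d\ge3$. By Claim 3 we may assume $m<2s$. Extend $u$ to the left to a reduced flank of length $2s$, and let $\tilde g_\zeta\ge g_\zeta$ be the new gain. By (19),
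$$\eta_{\zeta,k}\equiv\Pr(g_\zeta<k\le\tilde g_\zeta).$$
This event depends on $2s$ coordinates, so $\eta_{\zeta,k}$ is positive.

The series $P\theta_t$ is a polynomial with nonnegative coefficients, and its value at $\chi$ is less than $3$. Lemma 2 therefore gives, for every positive $F$,
$$\langle P^M(1-\theta_tX^k)F\rangle\ge(1-3\chi)\langle P^{M-1}F\rangle\ge0.\tag{20}$$
Thus every term of the double sum in $\Xi$ contributes nonnegatively. This settles $q=2$. For $q\ge3$ we keep only a few of these terms.

*Case 1: $d=3$.* Keep $\zeta\in\{aa,bb\}$, for which $t=0$ and $\lambda=\mu=1$. By (18), $\eta_{\zeta,1}=\varepsilon_m-X\varepsilon_{m-1}/P$. By part 2) of Lemma 4, this exceeds $(q-2)X\varepsilon_{m-1}/P$ by a positive series. Also,
$$1-\theta_0X=\frac{Q(1+(q-2)X)}{P},\qquad c_0=2X+(q-2)^2X^2.$$
Using (20) and Lemma 2,
$$\langle P^M\Xi\rangle\ge\big\langle QP^{M-2}\varepsilon_{m-1}\big(2(q-3)X+(q-2)^2X^2\big)\big\rangle\ge0.$$

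*Case 2: $d\ge4$.* Keep the four sequences in (6) with $p\in\{1,\ell-1\}$. They have $t\ne0$, $\lambda=\mu=1$ and $\eta_{\zeta,1}=\varepsilon_m$. By (20) and part 2) of Lemma 4,
$$\langle P^M\Xi\rangle\ge\big\langle QP^{M-2}X\varepsilon_{m-1}\big(4(q-1)P-c_0/X\big)\big\rangle.$$
Here $c_0/X$ is a polynomial with nonnegative coefficients. Setting $Y=\sqrt\chi$ in the definition of $c_0$, and using $q\ge3$ and $\ell\ge3$, gives
$$c_0(\chi)\le\big(2\sqrt\chi+(q-2)\chi\big)^\ell\le0.37^3<0.06.$$
So $c_0(\chi)/\chi\le1.2(q-1)$. By Lemma 2,
$$\langle P^M\Xi\rangle\ge(q-1)\big(4(1-\chi)-1.2\big)\langle P^{M-2}X\varepsilon_{m-1}\rangle\ge0.\qquad∎$$
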